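# Content Promotion with Trend Diffusion: Exact Approximation Thresholds for Candidate Generation and Targeting

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A content platform selects at most $K$ candidates and then spends limited promotion bandwidth on them. For identical users and content that diffuses separately, Lin et al. (2022) give a $(1-1/e)$-approximation. We study the problem when promotions are targeted, bandwidth is divided into disjoint pools, and one piece of content can generate adoptions of another through a trend. **Methodology:** We optimize over plans fixed in advance and allow any monotone submodular objective given by a value oracle. A network version of the online Bass model has an objective of this kind. **Results:** Let $\phi(s)=1-e^{-s}$ and let $N$ be Poisson with mean one. The approximation threshold of the problem is $\mathbb E[\phi(\phi(1/(1+N)))]\approx0.353$. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm comes within $\epsilon$ of this ratio, and exceeding it by $\epsilon$ is NP-hard. One application of $\phi$ disappears if promotions of different content do not overlap, and one disappears if promotions of the same content do not overlap. With a single pool, $1/(1+N)$ is replaced by $1$. All of these ratios are tight. **Managerial Implications:** Trends and divided bandwidth each lower the best guarantee that an efficient planning method can offer. When the two stages are optimized jointly, the combined loss is smaller than the product of the separate losses.

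*Key words:* Online Content, Network Diffusion, Submodular Maximization, Hardness of Approximation

## 1. Introduction

Content platforms make promotion decisions in two stages. They first reduce a large corpus to a small candidate set, and then decide who sees which candidate. Lin et al. (2022) argue that the two stages should be optimized together, with an objective that counts the adoptions generated by sharing. In their online Bass diffusion model, users are identical and each piece of content diffuses on its own. The optimal reward of a candidate set is then a submodular function of that set, and greedy selection solves their candidate generation and promotion (CGP) problem within a factor $1-1/e$.

Their paper describes two features of real platforms that this analysis leaves out.

*Example 1 (Heterogeneous users).* A video may spread widely from one user and not at all from another. Two well-connected users may also share most of their audience, so the platform must decide whom to target. Lin et al. (2022) leave multiple user types open, noting that their structural argument no longer applies.

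*Example 2 (Trends).* A user who sees friends react to one video under a hashtag may watch a different video under the same hashtag. Promotions of two different videos can then compete for the same eventual adoption. Trends are one of the two motivating examples in Lin et al. (2022), but their model has no interaction of this kind.

With both features, the second stage is itself hard, the reward does not separate across content, and the value of a candidate set is not submodular. We ask:

> *What fraction of the optimal adoption can an efficient algorithm guarantee when it must choose both the candidates and their audiences, and diffusion runs across users and across content?*

We answer this question exactly for promotion plans that are fixed at the start of the planning window.

### 1.1. Contribution and Organization

- **Exact thresholds.** We determine the approximation threshold for maximizing a monotone submodular function under disjoint quotas when the chosen elements must come from at most $K$ groups. It is $0.3526\ldots$. The same analysis gives the thresholds of the special cases in Table 1.

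- **An optimal algorithm.** Each candidate receives a share of each bandwidth pool, and the shares depend on the candidate set in a correlated way. We prove that they perform at least as well as a single random share $1/(1+N)$ that is common to all candidates and pools. We then bound the resulting objective by random linear functions, which lets gradient ascent optimize both stages together.

- **Matching hardness.** We construct instances in which all promotions that can reach a given user face essentially the same competitors. The common share is therefore unavoidable. These instances arise from the network Bass model of Section 3.

**Table 1. Approximation thresholds (overlap is defined in Section 3.2)**

| Overlap allowed between promotions | One pool | Arbitrary disjoint pools |
|---|---|---|
| None | $1$ | $0.632$ |
| Of the same content only | $0.632$ | $0.446$ |
| Of different content only | $0.632$ | $0.446$ |
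| Both kinds | $0.469$ | $0.353$ |

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the main theorem and presents the algorithm. Section 5 treats hardness, and Section 6 concludes. All proofs are in Appendix A.

## 2. Literature Review

One stream of related work concerns diffusion. Lin et al. (2022) add promotion decisions to the aggregate model of Bass (1969). Kempe et al. (2003) show that standard network models have submodular reach, and our Lemma 1 uses their live-edge argument. Du et al. (2017) and Lakhotia and Kempe (2019) allocate users' attention among several products. Their models do not limit the number of products that are promoted.

A second stream concerns submodular maximization. Without the candidate limit, our problem has a $(1-1/e)$-approximation (Calinescu et al. 2011). With an additive objective it is a facility location problem, for which greedy selection gives the same ratio (Cornuéjols et al. 1977, Nemhauser et al. 1978). Together with the hardness result of Feige (1998), these works account for the constant $0.632$ in Table 1.

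Several papers combine a selection stage with a submodular second stage. In two-stage submodular maximization (Balkanski et al. 2016), separate scenarios choose from a common shortlist, and Stan et al. (2017) obtain the ratio $(1-e^{-2})/2$ under matroid constraints. There, different uses of the same shortlisted item never overlap. In adaptive seeding, both stages draw on one budget. Badanidiyuru et al. (2016) obtain $1-1/e$ in the deterministic case, and their bound $1-e^{-\alpha}$ for greedy selection of $\alpha$-approximate blocks already displays the composition of $\phi$. Feldman et al. (2026) limit the number of groups under a general submodular objective, with prices in place of quotas, and give a $(1-1/e)^2$-approximate demand query. To our knowledge, the threshold for a general submodular objective under both a group limit and quotas has not been determined before.

We use several existing techniques. Our sharing rule is a form of contention resolution (Feige and Vondrák 2010, Chekuri et al. 2014), and it uses Poisson weights as in Bruggmann and Zenklusen (2022). Those works bound the mean share, whereas we need its distribution. We combine the rule with a rearrangement inequality of the type proved by Lorentz (1953). Our linear bounds nest two copies of the Poisson-process argument of Calinescu et al. (2007), with exponential weights as in non-oblivious optimization (Filmus and Ward 2014, Zhang et al. 2022). Our reduction builds on Feige's partition systems and on their use for concave coverage by Dudycz et al. (2020) and Barman et al. (2021).

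## 3. Network Online Bass Diffusion Model

### 3.1. The Diffusion Process

Let $\mathcal V$ be the corpus, $\mathcal U$ the set of users, and $L$ the number of periods, written in unary. An *action* $(v,u,t)$ shows content $v$ to user $u$ in period $t$. Let $\mathcal A$ be the set of admissible actions and $\mathcal A_v$ the actions of content $v$. A *plan* is a set $X\subseteq\mathcal A$.

Let $A_t\subseteq\mathcal V\times\mathcal U$ be the set of adoptions made by the end of period $t$, with $A_0$ given. In period $t$, each pair $(v,u)\notin A_{t-1}$ adopts independently with probability

$$
p_{vu}\,\mathbb 1\{(v,u,t)\in X\}+\sum_{(w,u')\in A_{t-1}}q_{wu',vu}.\tag{1}
$$

The coefficients are nonnegative and satisfy $p_{vu}+\sum_{(w,u')}q_{wu',vu}\le1$. Terms with $w=v$ describe word of mouth, and terms with $w\ne v$ describe trends. Setting $p_{vu}=p_v$, $q_{vu',vu}=q_v/|\mathcal U|$ and all trend terms to zero gives the stochastic dynamics of Lin et al. (2022), before their fluid approximation.

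The objective is the lift in adoption,

$$f(X)=\mathbb E|A_L(X)|-\mathbb E|A_L(\emptyset)|.$$

An approximation ratio for the lift also holds for total adoption.

**Lemma 1 (Submodularity).** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$.*

Our algorithms apply to every function with these properties. We assume a value oracle for $f$. In model (1), simulation can replace the oracle at an arbitrarily small additive loss (Appendix A.1).

### 3.2. Two Kinds of Overlap

Write $f(Z\mid R)=f(R\cup Z)-f(R)$. Two distinct actions $a$ and $a'$ *overlap* if $f(a\mid R\cup\{a'\})\ne f(a\mid R)$ for some $R$. We index classes of objectives by $(d_1,d_2)\in\{0,1\}^2$.

- If $d_1=0$, actions of the same content do not overlap. Then $f(T\mid R)=\sum_{a\in T}f(a\mid R)$ for all $T\subseteq\mathcal A_v$.
- If $d_2=0$, actions of different content do not overlap. Then $f(X)=\sum_v f(X\cap\mathcal A_v)$.

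An index equal to $1$ imposes no restriction. Class $(1,1)$ therefore contains all monotone submodular objectives, and model (1) without trend terms belongs to class $(1,0)$.

## 4. Optimizing Content Adoption

### 4.1. Formulation of the Targeted CGP Problem

The actions are partitioned into *pools* $B_i$ with integer quotas $c_i\ge1$. A pool may represent a user visit, a market segment, or the bandwidth of the whole platform. Let $V(X)=\{v:X\cap\mathcal A_v\neq\emptyset\}$. For an integer $K\ge1$, the targeted CGP problem is

$$
\begin{aligned}
\underset{X\subseteq\mathcal A}{\text{maximize}}\quad& f(X)\\
\text{subject to}\quad&|V(X)|\le K,\\
&|X\cap B_i|\le c_i\quad\text{for all }i.
\end{aligned}\tag{2}
$$

Let OPT be its optimal value.

The optimal reward $U(V)$ of a candidate set $V$ need not be submodular. Suppose that contents 1 and 2 compete for one slot, while content 3 has a slot of its own. Let 1 and 3 generate the same unit of adoption, and let 2 generate a different unit. Then $U(\{1\})=U(\{1,2\})=U(\{1,3\})=1$, but $U(\{1,2,3\})=2$.

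Let $\phi(s)=1-e^{-s}$, and let $\phi^{[d]}$ be its $d$-fold composition, with $\phi^{[0]}(s)=s$. Define

$$
\sigma=\frac1{1+N},\quad N\sim\operatorname{Poisson}(1),\qquad
\rho_d=\mathbb E\,\phi^{[d]}(\sigma)=\frac1e\sum_{n\ge0}\frac1{n!}\,\phi^{[d]}\Big(\frac1{n+1}\Big).
$$

Thus $\rho_0=1-1/e$, $\rho_1=0.4463\ldots$ and $\rho_2=0.3526\ldots$.

**Theorem 1 (Approximation thresholds).** *Fix a class $(d_1,d_2)$ and a constant $\epsilon>0$, and put $d=d_1+d_2$. Let $\rho=\rho_d$ for problem (2) with arbitrary pools, and $\rho=\phi^{[d]}(1)$ for problem (2) with one pool.*

*(i) A randomized polynomial-time algorithm with a value oracle returns a feasible plan $X$ with $\mathbb Ef(X)\ge(\rho-\epsilon)\mathrm{OPT}$.*

*(ii) If $\rho+\epsilon<1$, it is NP-hard to approximate OPT within $\rho+\epsilon$. This holds even for objectives in the class that arise from model (1) with $A_0=\emptyset$ and can be evaluated exactly in polynomial time.*

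The rest of this section describes the algorithm for arbitrary pools. The simpler variant for one pool is given in the proof of part (i).

### 4.2. A Two-stage Approximation Algorithm

Write $x(B)=\sum_{a\in B}x_a$. Let $\mathcal P$ be the polytope of pairs $(y,x)$ that satisfy

$$
0\le y_v\le1,\quad 0\le x_a\le y_v\ \ (a\in\mathcal A_v),\quad
\sum_vy_v\le K,\quad x(B_i)\le c_i,\quad x(B_i\cap\mathcal A_v)\le c_iy_v.
$$

Every feasible plan $X$ gives a point $(\mathbf 1_{V(X)},\mathbf 1_X)\in\mathcal P$.

Given $(y,x)\in\mathcal P$, we open each content $v$ independently with probability $y_v$, and we let $\xi_v$ be the indicator that it is open. An open content requests its action $a$ at level $r_a=x_a/y_v$, where $0/0=0$.

Let $F(z)$ be the expected value of $f$ when each action $a$ is taken independently with probability $z_a$. For $s\in[0,1]$, define

$$
G_s(y,x)=\mathbb E_\xi\,F\big((s\,\xi_v r_a)_{v\in\mathcal V,\,a\in\mathcal A_v}\big).
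$$

This is the reward if every open content receives the same fraction $s$ of its requests.

#### 4.2.1. Promotion Given the Candidate Set

The requests satisfy the quotas only on average, so congested pools must be rationed. Ignore all content with $y_v=0$, and put $\lambda_{vi}=x(B_i\cap\mathcal A_v)/c_i$. The *share* of content $v$ in pool $i$ is

$$
s_{vi}(\xi)=\int_0^1e^{-\lambda_{vi}t}\prod_{w\ne v}g_{wi}(t)\,dt,
\qquad g_{wi}(t)=1-\frac{\xi_w}{y_w}\big(1-e^{-\lambda_{wi}t}\big).\tag{3}
$$

We set $z_a(\xi)=\xi_v\,r_a\,s_{vi}(\xi)$ for $a\in\mathcal A_v\cap B_i$.

**Lemma 2 (Sharing rule).** *The shares have the following properties.*

*(i) $z(B_i)\le c_i$ for all $i$ and $\xi$.*

*(ii) $s_{vi}$ lies in $[0,1]$, does not depend on $\xi_v$, and is nonincreasing in every other $\xi_w$.*

*(iii) $s_{vi}(\xi)=\mathbb E[1/(1+N_{vi})\mid\xi]$ for a Poisson variable $N_{vi}$ with mean at most one.*

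The shares are correlated with one another and with the candidate set. The next theorem shows that neither correlation can make the reward worse than that of a single common share.

**Theorem 2 (Common congestion is the worst case).** *For every monotone submodular $f$ with $f(\emptyset)=0$ and every $(y,x)\in\mathcal P$,*

$$\mathbb E_\xi F(z(\xi))\ \ge\ \mathbb E_\sigma G_\sigma(y,x).$$

Opening a content lowers the shares of the others, which raises its own marginal value. The dependence between the shares and the candidate set therefore helps, and it can be removed. Among the remaining joint distributions of shares, diminishing returns make perfect correlation the least favorable.

#### 4.2.2. Linear Bounds on the Objective Function

The function $G_s$ need not be concave, so we do not maximize it directly. For sets $R\subseteq\mathcal A$ and $T_v\subseteq\mathcal A_v$, consider the affine function

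$$
\ell(y',x')=f(R)+\sum_v\Big[y'_v\,f(T_v\mid R)+\sum_{a\in\mathcal A_v}x'_a\,f(a\mid R\cup T_v)\Big].\tag{4}
$$

The set $R$ accounts for overlap across content, and $T_v$ accounts for overlap within content $v$.

**Lemma 3 (Linear bounds).** *Every function (4) satisfies $\ell(\mathbf 1_{V(X)},\mathbf 1_X)\ge f(X)$ for all $X$. Given $f$ in class $(d_1,d_2)$, a point $(y,x)\in\mathcal P$ and $s\in(0,1]$, one can efficiently sample $R$ and $(T_v)$ so that*

$$G_s(y,x)\ \ge\ \phi^{[d_1+d_2]}(s)\,\mathbb E\,\ell(y,x).$$

#### 4.2.3. Candidate Generation by Gradient Ascent

Every sampled function is at least OPT at an optimal plan. Online gradient ascent (Zinkevich 2003) therefore produces points at which the sampled functions are, on average, nearly as large. Let $n=|\mathcal V|+|\mathcal A|$, and assume $f(\mathcal A)>0$.

**Algorithm 1: Joint candidate generation and targeting**

1. Set $J=\lceil n^4/\epsilon^2\rceil$ and $\omega_1=0\in\mathcal P$.
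2. For $j=1,\dots,J$:
   - Draw $s$ with probability $\Pr(\sigma=s)\,\phi^{[d]}(s)/\rho_d$.
   - Sample $\ell_j$ by Lemma 3, using $\omega_j$ and $s$.
   - Let $\omega_{j+1}$ be the projection of $\omega_j+\nabla\ell_j/(f(\mathcal A)\sqrt J)$ onto $\mathcal P$.
3. Choose $(y,x)$ uniformly from $\omega_1,\dots,\omega_J$. Draw $\xi$ and compute $z(\xi)$.
4. Round $z(\xi)$ by randomized pipage rounding within the pools.
5. If more than $K$ contents are open, keep the actions of a uniformly random $K$ of them.

The proof of Theorem 1(i) shows that Algorithm 1 earns at least

$$\Big((1-\epsilon)\rho_d-\frac1{2\sqrt K}\Big)\mathrm{OPT}\tag{5}$$

in expectation. Its running time is polynomial in $n$ and $1/\epsilon$. When $K<\epsilon^{-2}$, we enumerate candidate sets instead.

## 5. Hardness of Approximation

A *coverage instance* of (2) has a finite set of *targets*. Each action covers some targets, and the objective $\operatorname{cov}(X)$ counts the covered targets. Such instances can be built inside the diffusion model.

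**Lemma 4 (Network embedding).** *Fix $\eta>0$. From a coverage instance, one can construct in polynomial time an integer $D$ and an instance of model (1), with $A_0=\emptyset$ and the same feasible plans, such that*

$$(1-\eta)\operatorname{cov}(X)\le f(X)/D\le\operatorname{cov}(X)+\eta.$$

*The function $f$ can be evaluated in polynomial time, and two actions overlap only if they cover a common target.*

**Theorem 3 (Hardness for coverage).** *Take any case of Theorem 1 with $\rho+\epsilon<1$. Given a coverage instance of that case and a number $Z\ge1$, it is NP-hard to distinguish $\mathrm{OPT}\ge Z$ from $\mathrm{OPT}\le(\rho+\epsilon)Z$.*

Theorem 1(ii) follows by applying these two results with sufficiently small error parameters.

The main task in the reduction is to make Theorem 2 tight. If the promotions that reach a target faced independent congestion, the expectation over $\sigma$ would move inside the outer $\phi$, giving a larger constant. We therefore index each target by two independent vectors $\alpha$ and $\beta$. The first determines which contents can reach the target. Each of these contents must act through a pool that differs from $\beta$ in at most one coordinate. The pools are generally distinct, but they all contain the competitors determined by $\beta$.

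## 6. Conclusion

We determined the approximation threshold of joint candidate generation and targeted promotion for monotone submodular adoption and disjoint quotas. The threshold has one formula: congestion produces a share, each kind of overlap applies $\phi$ to that share, and the expectation is taken last.

These are worst-case results, and our hard networks use click probabilities of zero and one. Restricted models may admit better ratios. In particular, when $d_1=1$ our reductions give a content several actions in the same pool, so we do not determine the threshold when each content has only one action per pool. We also leave open general matroid constraints and policies that react to observed diffusion.

## Appendix A: Proofs

### A.1. Proofs in Section 3

*Proof of Lemma 1:* Let every triple $(v,u,t)$ independently draw a *trigger*. The trigger is the platform with probability $p_{vu}$, the pair $(w,u')$ with probability $q_{wu',vu}$, and nothing otherwise. Put $(v,u)$ in $A_t$ if one of the following holds: it lies in $A_{t-1}$; its trigger is the platform and $(v,u,t)\in X$; or its trigger is a pair in $A_{t-1}$. This process has law (1).

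For fixed triggers, induction on $t$ gives $A_t(X\cup X')=A_t(X)\cup A_t(X')$. Hence $|A_L(X)|-|A_L(\emptyset)|$ is a coverage function of $X$, and $f$ is an average of coverage functions. $\square$

*Simulation.* These coverage functions are bounded by $|\mathcal V||\mathcal U|$. By Hoeffding's inequality and a union bound, an average over $O\big(|\mathcal V|^2|\mathcal U|^2\epsilon^{-2}(|\mathcal A|+\log(1/\delta))\big)$ draws is within $\epsilon$ of $f$ on all plans, with probability $1-\delta$. The average also belongs to the class of $f$. Indeed, the drop in the marginal value of $a$ caused by $a'$ is nonnegative in every draw, so it vanishes almost surely whenever its mean is zero.

### A.2. Proofs in Section 4

We use the following standard facts about a monotone submodular $f$ with $f(\emptyset)=0$.

- **(F1)** $F$ is a polynomial whose first partial derivatives are nonnegative and whose second partial derivatives are nonpositive on the unit cube.
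- **(F2)** If $z\in[0,1]^{\mathcal A}$ satisfies the quotas, randomized pipage rounding returns a set $X$ in the support of $z$ that satisfies the quotas and has $\mathbb Ef(X)\ge F(z)$.
- **(F3)** If $X$ is split into $k$ blocks, a uniformly random $k'\le k$ of them have expected value at least $(k'/k)f(X)$.

Facts (F1) and (F2) are in Calinescu et al. (2011). Fact (F3) holds because expected marginal values are nonincreasing along a random order of the blocks. We describe the algorithms in exact arithmetic. Computing samples, projections and integrals to inverse-polynomial accuracy, with $z$ rounded down, changes only the $\epsilon$ term.

*Proof of Lemma 2:* Fix a pool and drop its index. The constraints of $\mathcal P$ give $\lambda_w\le y_w$ and $\sum_w\lambda_w\le1$. Hence $g_w(t)\in[0,1]$, and (ii) follows from (3).

For (i), note that $-g_v'(t)=\xi_v\lambda_ve^{-\lambda_vt}/y_v$. Therefore

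$$
\frac{z(B)}c=\sum_v\frac{\xi_v\lambda_v}{y_v}s_v
=-\int_0^1\frac d{dt}\prod_wg_w(t)\,dt=1-\prod_wg_w(1)\le1.
$$

For (iii), fix $v$ and define variables $M_w$ that are independent given $\xi$. For $w\ne v$ and $k\ge1$, let

$$\Pr(M_w=k\mid\xi)=\frac{\xi_w}{y_w}\cdot\frac{e^{-\lambda_w}\lambda_w^k}{k!},$$

and put the remaining mass at zero. This is a distribution because $1-e^{-\lambda_w}\le y_w$. It satisfies $\mathbb E[(1-t)^{M_w}\mid\xi]=g_w(t)$. Let $M_v\sim\operatorname{Poisson}(\lambda_v)$ be independent of everything else.

Unconditionally, the $M_w$ are independent Poisson variables with means $\lambda_w$. Their sum $N_v$ is therefore Poisson with mean at most one. Taking conditional expectations in $1/(1+N_v)=\int_0^1(1-t)^{N_v}dt$ gives (3). $\square$

*Proof of Theorem 2:* We proceed in three steps.

**Step 1: Separating the shares from the candidate set.** Define

$$\Psi(\xi,\xi')=F\big((\xi_v\,r_a\,s_{vi}(\xi'))_{a\in\mathcal A_v\cap B_i}\big),$$

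so that $F(z(\xi))=\Psi(\xi,\xi)$. Fix $v$ and all coordinates other than $\xi_v$ and $\xi'_v$. Write $\Psi_{jk}$ for the value at $\xi_v=j$ and $\xi'_v=k$.

By Lemma 2(ii), raising $\xi'_v$ leaves the arguments of $F$ in $\mathcal A_v$ unchanged and weakly lowers the others. Raising $\xi_v$ changes only the arguments in $\mathcal A_v$. Hence (F1) gives $\Psi_{11}-\Psi_{01}\ge\Psi_{10}-\Psi_{00}$. Replacing $\xi'_v=\xi_v$ by an independent copy thus lowers the expectation by

$$y_v(1-y_v)(\Psi_{11}-\Psi_{01}-\Psi_{10}+\Psi_{00})\ge0.$$

We make this replacement for one content at a time. The pairs $(\xi_w,\xi'_w)$ stay independent across $w$ throughout. We obtain $\mathbb EF(z(\xi))\ge\mathbb E\Psi(\xi,\xi')$, where $\xi'$ is an independent copy of $\xi$.

**Step 2: Replacing the shares by Poisson shares.** Fix $\xi$. For a vector $\mathbf s=(s_{vi})$, put $H(\mathbf s)=F\big((\xi_vr_as_{vi})_a\big)$. By (F1), $H$ has nonnegative first derivatives and nonpositive second derivatives. In particular, it is concave in each coordinate.

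Given $\xi'$, draw the variables $N_{vi}$ independently from their conditional laws in Lemma 2(iii), and set $\hat s_{vi}=1/(1+N_{vi})$. Jensen's inequality, applied to one coordinate at a time, gives

$$\Psi(\xi,\xi')\ge\mathbb E[H(\hat{\mathbf s})\mid\xi'].$$

Since $\xi'$ is independent of $\xi$, each $N_{vi}$ is still Poisson with mean at most one when $\xi$ is fixed. Thus $\Pr(\hat s_{vi}>t)\ge\Pr(\sigma>t)$ for all $t$.

**Step 3: Aligning the shares.** Integrate along the path $t\mapsto\hat{\mathbf s}\wedge t\mathbf 1$, where $\wedge$ is the coordinatewise minimum. The derivatives of $H$ are nonincreasing and $H(0)=0$, so

$$
H(\hat{\mathbf s})=\int_0^1\sum_{v,i}\mathbb 1\{\hat s_{vi}>t\}\,\partial_{vi}H(\hat{\mathbf s}\wedge t\mathbf 1)\,dt
\ge\int_0^1\sum_{v,i}\mathbb 1\{\hat s_{vi}>t\}\,\partial_{vi}H(t\mathbf 1)\,dt.
$$

The derivatives are also nonnegative. Taking expectations therefore gives

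$$
\mathbb EH(\hat{\mathbf s})\ge\int_0^1\Pr(\sigma>t)\,\frac d{dt}H(t\mathbf 1)\,dt=\mathbb EH(\sigma\mathbf 1).
$$

The average of the last expression over $\xi$ is $\mathbb E_\sigma G_\sigma(y,x)$. $\square$

*Proof of Lemma 3:* Put $X_v=X\cap\mathcal A_v$. Monotonicity and submodularity give

$$
f(X)\le f(R)+\sum_{v\in V(X)}f(X_v\mid R),\qquad
f(X_v\mid R)\le f(T_v\mid R)+\sum_{a\in X_v}f(a\mid R\cup T_v).
$$

This proves the first claim.

For the second claim, put $\theta=\phi^{[d_1]}(s)$. Let $Y_v$ contain each $a\in\mathcal A_v$ independently with probability $sr_a$. Then $G_s(y,x)=\mathbb Ef\big(\bigcup_{v:\xi_v=1}Y_v\big)$.

**Sampling $T_v$.** We choose a law for $T_v$, not depending on $R$, such that every fixed $R$ satisfies

$$
\mathbb Ef(Y_v\mid R)\ge\theta\,\mathbb E\Big[f(T_v\mid R)+\sum_{a\in\mathcal A_v}r_af(a\mid R\cup T_v)\Big].\tag{6}
$$

If $d_1=0$, take $T_v=\emptyset$. Then (6) is an equality.

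If $d_1=1$, let each $a\in\mathcal A_v$ arrive after an independent exponential time of rate $r_a$. Let $T_v(u)$ be the set that has arrived by time $u$, and put $g(u)=\mathbb Ef(T_v(u)\mid R)$. Then $g(0)=0$ and $g'(u)=\sum_ar_a\,\mathbb Ef(a\mid R\cup T_v(u))$. Since $1-e^{-sr_a}\le sr_a$,

$$
\mathbb Ef(Y_v\mid R)\ge g(s)=\int_0^se^{u-s}\big(g(u)+g'(u)\big)\,du.
$$

Thus (6) holds for $T_v=T_v(u)$, where $u$ has density $e^{u-s}/\phi(s)$ on $[0,s]$.

**Sampling $R$.** If $d_2=0$, take $R=\emptyset$. By (6) and $y_vr_a=x_a$,

$$G_s(y,x)=\sum_vy_v\,\mathbb Ef(Y_v)\ge\theta\,\mathbb E\ell(y,x).$$

If $d_2=1$, let independent copies of $Y_v$ arrive in a Poisson process of rate $y_v$, independently for each $v$. Let $R(\tau)$ be the union of all copies that have arrived by time $\tau$. Take $R=R(\tau)$, independent of the sets $T_v$, where $\tau$ has density $\theta e^{\theta(\tau-1)}/\phi(\theta)$ on $[0,1]$.

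For fixed $\tau$, put $\Gamma(\tau)=\mathbb Ef(R(\tau))$. By (6),

$$
\Gamma'(\tau)=\sum_vy_v\,\mathbb Ef(Y_v\mid R(\tau))\ge\theta\big(\mathbb E[\ell(y,x)\mid\tau]-\Gamma(\tau)\big).
$$

Consequently,

$$
\Gamma(1)=\int_0^1e^{\theta(\tau-1)}\big(\Gamma'(\tau)+\theta\Gamma(\tau)\big)\,d\tau\ge\phi(\theta)\,\mathbb E\ell(y,x).
$$

It remains to show $G_s(y,x)\ge\Gamma(1)$. By subadditivity, a Poisson$(y_v)$ number of copies of $Y_v$ adds at most $y_v\,\mathbb Ef(Y_v\mid R')$ in expectation to any fixed set $R'$. One copy taken with probability $y_v$ adds exactly this amount. Making this replacement for each content in turn proves the inequality. $\square$

*Proof of Theorem 1(i):* We may assume $\epsilon\le1$. We prove the guarantee with loss $O(\epsilon)$, which suffices after rescaling $\epsilon$.

**Arbitrary pools.** If $K<\epsilon^{-2}$, enumerate the candidate sets and apply the $(1-1/e)$-approximation of Calinescu et al. (2011) to each. This is enough because $\rho_d\le1-1/e$.

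Otherwise run Algorithm 1. Let $\omega^*\in\mathcal P$ represent an optimal plan, and put $M=f(\mathcal A)$. Every single action is feasible, so $M\le n\,\mathrm{OPT}$. We have $\|\omega^*\|^2\le n$ and $\|\nabla\ell_j\|^2\le nM^2$. With step size $\nu=1/(M\sqrt J)$, the projection step satisfies

$$
\|\omega_{j+1}-\omega^*\|^2\le\|\omega_j-\omega^*\|^2-2\nu\big(\ell_j(\omega^*)-\ell_j(\omega_j)\big)+\nu^2nM^2.
$$

Summing over $j$ and using $\ell_j(\omega^*)\ge\mathrm{OPT}$ gives

$$
\frac1J\sum_j\ell_j(\omega_j)\ge\mathrm{OPT}-\frac{nM}{\sqrt J}\ge(1-\epsilon)\mathrm{OPT}.\tag{7}
$$

By Lemma 3 and the distribution of $s$, we have $\mathbb E_\sigma G_\sigma(\omega_j)\ge\rho_d\,\mathbb E[\ell_j(\omega_j)\mid\omega_j]$. Theorem 2 and (F2) now show that the set $X$ from step 4 satisfies $\mathbb Ef(X)\ge(1-\epsilon)\rho_d\,\mathrm{OPT}$.

Let $S$ be the set of open contents, let $\Theta=\max\{1,|S|/K\}$, and let $X'$ be the final plan. It is feasible, so $f(X')\le\mathrm{OPT}$. By (F3),

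$$
f(X)\le\Theta\,\mathbb E[f(X')\mid X,S]\le\mathbb E[f(X')\mid X,S]+(\Theta-1)\mathrm{OPT}.\tag{8}
$$

Given $(y,x)$, both the mean and the variance of $|S|$ are at most $K$. Hence $\mathbb E(\Theta-1)\le1/(2\sqrt K)\le\epsilon/2$. This proves (5) and the claim.

**One pool.** Let $C$ be the quota. If $C<\epsilon^{-2}$, enumerate all plans. If $K<\epsilon^{-2}$, enumerate the candidate sets and choose actions greedily. The greedy choice is optimal when $d=0$, and it has ratio $1-1/e\ge\phi^{[d]}(1)$ otherwise.

In the remaining case, guess the set $V_0$ of contents that have more than $\epsilon^2C$ actions in an optimal plan. It has fewer than $\epsilon^{-2}$ members. Add to $\mathcal P$ the constraints $y_v=1$ for $v\in V_0$ and $x(\mathcal A_v)\le\epsilon^2Cy_v$ for $v\notin V_0$. For the correct guess, $\omega^*$ remains feasible.

Run the gradient ascent on this polytope with $s=1$, starting from any feasible point. The bound (7) is unchanged. At a uniformly random iterate, draw $\xi$ and take each action of an open content independently with probability $r_a$. The expected value of the resulting set $X$ is $\mathbb EG_1(y,x)$, which is at least $(1-\epsilon)\phi^{[d]}(1)\mathrm{OPT}$ by Lemma 3.

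Given $(y,x)$, we have $\mathbb E|X|\le C$ and

$$
\operatorname{Var}|X|\le x(\mathcal A)+\sum_{v\notin V_0}y_v\,r(\mathcal A_v)^2\le C+\epsilon^2C^2\le2\epsilon^2C^2.
$$

Trim uniformly at random to at most $K$ contents, and then to at most $C$ actions. By (F3), inequality (8) holds with $\Theta=\max\{1,|S|/K\}\cdot\max\{1,|X|/C\}$. The Cauchy–Schwarz inequality gives $\mathbb E\Theta\le(1+\epsilon)(1+\sqrt2\epsilon)\le1+4\epsilon$. Returning the best plan over all guesses proves the claim. $\square$

### A.3. Proofs in Section 5

*Proof of Lemma 4:* Let $D=\lceil|\mathcal A|/\eta\rceil$ and $L=D+1$. For each action $a\in\mathcal A_v$, create a user $u_a$ with $p_{vu_a}=1$, and identify $a$ with $(v,u_a,1)$.

For each target $o$, create $D$ further users. If all actions covering $o$ belong to one content, let $v_o$ be that content. Otherwise let $v_o$ be an extra content that has no actions. For each of these $D$ users $u$ and each action $a\in\mathcal A_v$ covering $o$, set $q_{vu_a,v_ou}=1/|\mathcal A|$. All other coefficients are zero.

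If $j_o$ actions of $X$ cover $o$, then

$$f(X)=|X|+D\sum_o\Big[1-\big(1-j_o/|\mathcal A|\big)^D\Big].$$

The bracket is zero when $j_o=0$. Otherwise it lies between $1-e^{-1/\eta}\ge1-\eta$ and $1$. Since $|X|\le\eta D$, all the claims follow. $\square$

For Theorem 3, we use two known hardness results.

**Maximum coverage** (Feige 1998; see Kapralov et al. 2013, Section 2). Fix $\eta>0$. Given an integer $k$ and a family $\mathcal I$ of subsets of $\Omega$, each of size $|\Omega|/k$, it is NP-hard to distinguish the following cases.

- YES: Some $k$ sets cover $\Omega$.
- NO: For every $j$, any $j$ sets cover at most a fraction $\phi(j/k)+\eta$ of $\Omega$.

The cited form bounds the fraction by $1-(1-1/k)^j+\eta/2$ for $j\le c_0k$, where $c_0$ is any constant. Our form follows by taking $c_0=\ln(1/\eta)$ and $k$ large. Instances with bounded $k$ can be solved by enumeration.

**Label cover** (Barman et al. 2021, Proposition 3.2). Fix $h\ge2$ and $\delta>0$. There is a constant $m$ for which the following problem is NP-hard. The input is a regular $h$-uniform hypergraph $(W,\mathcal H)$, a label set $\Sigma$, and maps $\pi_{E,j}:\Sigma\to[m]$ for each edge $E=(w_1,\dots,w_h)$ and each $j\in[h]$. A labeling $l:W\to\Sigma$ gives the edge the values $\pi_{E,j}(l(w_j))$. One must distinguish the following cases.

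- YES: Some labeling makes all $h$ values equal on every edge.
- NO: Under every labeling, at most a fraction $\delta$ of the edges have two equal values.

Fix a small $\eta>0$, and set $h=\lceil\eta^{-2}\rceil$ and $\delta=\eta^3/h^2$. Reduce one satisfiability instance to both problems, so that both are YES instances or both are NO instances. All constants in $O(\eta)$ below are absolute.

The contents are the pairs $(w,l)\in W\times\Sigma$, and $K=|W|$. On an edge $E=(w_1,\dots,w_h)$, content $(w_j,l)$ carries the *token* $t=(b,j)$, where $b=\pi_{E,j}(l)$. This token *matches* a vector $\gamma\in[h]^m$ if $\gamma_b=j$. We write $\gamma^t$ for the vector obtained from $\gamma$ by setting coordinate $b$ to $j$.

In the YES case, select the $K$ contents given by the satisfying labeling. On each edge, their tokens are $(b,1),\dots,(b,h)$ for a single $b$. Hence **exactly one selected content on the edge matches each vector**.

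In the NO case, fix any set $S$ of at most $K$ contents. Let $n_E$ be the number of its members on edge $E$, and let $\mathcal T_E$ be the set of their tokens. Call $E$ *good* if $n_E\le h/\eta$ and distinct tokens in $\mathcal T_E$ have distinct first coordinates. On a good edge, $n_E/h^2\le\eta$, and the tokens in $\mathcal T_E$ match a uniform vector independently, each with probability $1/h$.

**Lemma 5 (Poisson bound).** *In the NO case, a uniform edge has $\mathbb En_E\le h$ and is good with probability at least $1-2\eta$. For every concave $\kappa:\mathbb Z_{\ge0}\to[0,2]$,*

$$
\mathbb E\big[\mathbb 1\{E\text{ good}\}\,\kappa(\operatorname{Bin}(n_E,1/h))\big]\le\mathbb E\kappa(N)+2\eta.
$$

*Proof:* By regularity, each vertex lies in a fraction $h/K$ of the edges. Thus $\mathbb En_E\le h$, and $\Pr(n_E>h/\eta)\le\eta$.

Label each vertex $w$ uniformly from $\{l:(w,l)\in S\}$, or arbitrarily if this set is empty. Suppose $n_E\le h/\eta$ and two distinct tokens share a first coordinate. They come from different vertices, so the edge receives two equal values with probability at least $\eta^2/h^2$. Such edges therefore make up at most a fraction $\delta h^2/\eta^2=\eta$.

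On a good edge, $\operatorname{Bin}(n_E,1/h)$ is within total variation distance $n_E/h^2\le\eta$ of $\operatorname{Poisson}(n_E/h)$. A nonnegative concave sequence is nondecreasing. The function $\lambda\mapsto\mathbb E\kappa(\operatorname{Poisson}(\lambda))$ is then nonnegative, nondecreasing and concave, because its first two derivatives are the expected first and second differences of $\kappa$. Jensen's inequality completes the proof. $\square$

**Lemma 6 (Concavity).** *Let $\psi$ be the identity or $\phi$. Put $\zeta_n=\psi(1/(n+1))$ and $\chi(\zeta)=1-(1+\zeta)e^{-\zeta}$. Define*

$$\kappa(n)=\chi(\zeta_n)+n\,\zeta_{n-1}e^{-\zeta_{n-1}},\tag{9}$$

*where the second term is zero for $n=0$. Then $\kappa$ is concave on $\mathbb Z_{\ge0}$, takes values in $[0,2]$, and satisfies $\mathbb E\kappa(N)=\mathbb E\phi(\psi(\sigma))$.*

*Proof:* Both terms of (9) lie in $[0,1]$. The Poisson identity $\mathbb E[Ng(N-1)]=\mathbb Eg(N)$ gives

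$$\mathbb E\kappa(N)=\mathbb E\big[\chi(\zeta_N)+\zeta_Ne^{-\zeta_N}\big]=\mathbb E\phi(\zeta_N).$$

For concavity, first regard $n\ge2$ as a real variable. Put $s=1/n$ and $u=1/(n+1)$, and let $P=\psi e^{-\psi}$ and $\tilde P=\chi\circ\psi$. Then $\kappa(n)=nP(s)+\tilde P(u)$, and

$$\kappa''(n)=s^3P''(s)+u^4\tilde P''(u)+2u^3\tilde P'(u).$$

If $\psi$ is the identity, then

$$P''(s)=-(2-s)e^{-s},\qquad\tilde P'(u)=ue^{-u},\qquad\tilde P''(u)=(1-u)e^{-u}.$$

If $\psi=\phi$, then $\phi'=1-\phi$ gives

$$
P''=-(3-\phi)(1-\phi)^2e^{-\phi},\quad
\tilde P'=\phi(1-\phi)e^{-\phi},\quad
\tilde P''=(1-3\phi+\phi^2)(1-\phi)e^{-\phi}.
$$

In both cases, $P''(s)\le-2e^{-3s}$, $\tilde P'(u)\le u$ and $\tilde P''(u)\le1$ on $[0,1/2]$. Since $u=s/(1+s)$,

$$\kappa''(n)\le s^3e^{-3s}\Big(\frac{3se^{3s}}{(1+s)^4}-2\Big).$$

The fraction is increasing in $s$ and is less than $1.33$ at $s=1/2$. Hence $\kappa$ is concave on $[2,\infty)$.

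The two remaining second differences are negative by the following values, each rounded to five decimals.

| | $\kappa(0)$ | $\kappa(1)$ | $\kappa(2)$ | $\kappa(3)$ |
|---|---|---|---|---|
| $\psi(s)=s$ | 0.26424 | 0.45808 | 0.65116 | 0.74303 |
| $\psi=\phi$ | 0.13259 | 0.39576 | 0.56429 | 0.66164 |

$\square$

*Proof of Theorem 3:* Let $\psi=\phi^{[d_1]}$. We first treat arbitrary pools. If $d_1=1$, use the maximum coverage instance $(\Omega,\mathcal I,k)$. If $d_1=0$, replace it by the instance with one element, one set and $k=1$.

There is a pool $(E,\gamma)$ with quota $k$ for every $E\in\mathcal H$ and $\gamma\in[h]^m$. It contains an action $(v,E,\gamma,I)$ for each $I\in\mathcal I$ and each content $v$ on $E$ whose token matches $\gamma$. The construction has polynomial size because $h$ and $m$ are constants. In the NO case, we fix a feasible plan $X$ and apply Lemma 5 with $S=V(X)$.

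**Case 1: Arbitrary pools and $d_2=1$.** The targets are the tuples $(E,\alpha,\beta,o)$ with $E\in\mathcal H$, $\alpha,\beta\in[h]^m$ and $o\in\Omega$. Let $Z$ be their number. An action $(v,E,\gamma,I)$ with token $t$ covers $(E,\alpha,\beta,o)$ exactly when

$$t\text{ matches }\alpha,\qquad\beta^t=\gamma,\qquad o\in I.$$

A target and a content determine the pool. When $d_1=0$ they also determine the action, so actions of the same content do not overlap.

In the YES case, give each pool to its unique matching selected content, which takes $k$ sets that cover $\Omega$. For any target, one selected token $t$ matches $\alpha$. Its content owns the pool $(E,\beta^t)$ and therefore covers the target. Thus $\mathrm{OPT}=Z$.

In the NO case, fix a good edge $E$. Let $Q(\gamma)\subseteq\mathcal T_E$ be the set of tokens that match $\gamma$. Let $k\mu_t(\gamma)$ be the number of actions of $X$ in pool $(E,\gamma)$ that have token $t$. The quota gives

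$$\sum_{t\in Q(\gamma)}\mu_t(\gamma)\le1.\tag{10}$$

For fixed $\alpha$ and $\beta$, the covered elements $o$ lie in a union of $k\sum_{t\in Q(\alpha)}\mu_t(\beta^t)$ sets. Their fraction of $\Omega$ is at most

$$1-\prod_{t\in Q(\alpha)}\big(1-\psi(\mu_t(\beta^t))\big)+\eta.$$

For $d_1=1$, this is the NO condition of maximum coverage. For $d_1=0$, it holds because every $\mu_t$ is zero or one.

Now average over $\alpha$. The tokens match independently, and $0\le e^{-x}-(1-x)\le x^2$ for $x\in[0,1]$. The covered fraction is therefore at most

$$
1-\prod_{t\in\mathcal T_E}\Big(1-\frac{\psi(\mu_t(\beta^t))}h\Big)+\eta\le\phi(\Lambda(\beta))+2\eta,
\qquad\Lambda(\beta)=\frac1h\sum_{t\in\mathcal T_E}\psi(\mu_t(\beta^t)).\tag{11}
$$

The tangent to $\phi$ at $\zeta$ gives $\phi(\Lambda)\le\chi(\zeta)+e^{-\zeta}\Lambda$. We use it with $\zeta=\zeta_{|Q(\beta)|}$, in the notation of Lemma 6.

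For each $t\in\mathcal T_E$, the vector $\beta^t$ is uniform among the vectors that match $t$. Because the edge is good, $|Q(\beta)|=|Q(\beta^t)|-1$ unless $t$ already matches $\beta$. That exception has probability $1/h$, so its total contribution to the left side below is at most $|\mathcal T_E|/h^2\le\eta$. Hence

$$
\mathbb E_\beta\big[e^{-\zeta_{|Q(\beta)|}}\Lambda(\beta)\big]
\le\mathbb E_\gamma\Big[\sum_{t\in Q(\gamma)}e^{-\zeta_{|Q(\gamma)|-1}}\,\psi(\mu_t(\gamma))\Big]+\eta.
$$

If $|Q(\gamma)|=n\ge1$, then (10) and the concavity of $\psi$ bound the inner sum by $n\zeta_{n-1}e^{-\zeta_{n-1}}$. With $\kappa$ as in (9), the covered fraction of the targets of $E$ is thus at most

$$\mathbb E_\gamma\,\kappa(|Q(\gamma)|)+3\eta\le\mathbb E\kappa(\operatorname{Bin}(n_E,1/h))+3\eta.$$

The last step uses $|\mathcal T_E|\le n_E$ and the monotonicity of $\kappa$. Edges that are not good hold at most $2\eta Z$ targets. Lemmas 5 and 6 now give

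$$\operatorname{cov}(X)\le\big(\mathbb E\phi(\psi(\sigma))+O(\eta)\big)Z=\big(\rho_{d_1+1}+O(\eta)\big)Z.$$

**Case 2: Arbitrary pools and $d_2=0$.** Let action $(v,E,\gamma,I)$ cover the targets $(v,E,\gamma,o)$ with $o\in I$. Actions of different content do not overlap. Put $Z=|\mathcal H|h^m|\Omega|$. In the YES case, the plan of Case 1 covers $Z$ targets.

In the NO case, let $\kappa(n)=n\psi(1/n)$ and $\kappa(0)=0$. This sequence is concave, lies in $[0,1]$, and satisfies $\mathbb E\kappa(N)=\mathbb E\psi(\sigma)$. Suppose that $n$ contents of $S$ match a pool. By the concavity of $\psi$, that pool covers at most $(\kappa(n)+\eta n)|\Omega|$ targets. It also covers at most $|\Omega|$ targets, since each set has size $|\Omega|/k$. The mean of $n$ over all pools is at most one.

On a good edge, $n$ is a sum of $n_E$ Bernoulli$(1/h)$ indicators. They are identical for equal tokens and independent across distinct tokens. Making $j$ identical indicators independent can only increase $\mathbb E\kappa(n)$, because concavity gives

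$$\kappa\Big(c+\sum_{i=1}^j\iota_i\Big)\ge\frac1j\sum_{i=1}^j\kappa(c+j\iota_i)$$

for every integer $c\ge0$ and all $\iota_i\in\{0,1\}$. Thus $\mathbb E_\gamma\kappa(n)\le\mathbb E\kappa(\operatorname{Bin}(n_E,1/h))$. Lemma 5 gives $\operatorname{cov}(X)\le(\rho_{d_1}+O(\eta))Z$.

**Case 3: One pool.** For class $(1,0)$, use the maximum coverage instance with one content, one action per set, and quota $k$. For class $(0,1)$, give each set its own content and take both $K$ and the quota equal to $k$. In both cases $Z=|\Omega|$, and the NO value is at most $(\phi(1)+\eta)Z$.

For class $(1,1)$, use the label cover contents, the actions $(v,I)$ with $I\in\mathcal I$, and the quota $Kk$. The targets are the tuples $(E,\alpha,o)$, and $Z$ is their number. Action $(v,I)$ covers $(E,\alpha,o)$ if $v$ lies on $E$, its token matches $\alpha$, and $o\in I$. In the YES case, each selected content takes $k$ sets that cover $\Omega$, and all targets are covered.

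In the NO case, let content $v$ use $k\mu_v$ actions, so that $\sum_v\mu_v\le K$. On a good edge, let $\mu_t$ be the sum of $\mu_v$ over the contents with token $t$. The calculation in (11) and the subadditivity of $\phi$ bound the covered fraction by

$$
\phi\Big(\frac1h\sum_{t\in\mathcal T_E}\phi(\mu_t)\Big)+2\eta
\le\phi\Big(\frac1h\sum_{v\in S\text{ on }E}\phi(\mu_v)\Big)+2\eta.
$$

Average over the edges, using regularity and Jensen's inequality. Then apply Jensen's inequality again to the at most $K$ members of $S$. This gives

$$
\frac{\operatorname{cov}(X)}Z\le\phi\Big(\frac1K\sum_{v\in S}\phi(\mu_v)\Big)+4\eta\le\phi(\phi(1))+4\eta.
$$

Choosing $\eta$ small enough in terms of $\epsilon$ completes all three cases. $\square$
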